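# Power Nonlinearities and Diffusive Imaging of Manifolds: Hölder Stability and Discriminability of Singular Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the recovery of an unknown Riemannian manifold from diffusion measurements. For linear diffusion this problem is exponentially unstable. We ask whether a nonlinear absorption term can remove the instability, and we answer completely for the power law $|u|^{p-1}u$ with $p>1$. The recovery is Hölder stable if and only if $p$ is not an odd integer. This holds in every dimension $d\ge2$ and for arbitrary topology. It covers the heat equation with local sources and one point sensor, as well as the anisotropic Calderón problem with only the total flux measured. The proof reads the response to a small source as a manifold neural network, whose nonlinearity carries fine geometric detail to frequencies that survive diffusion. For non-integer $p$, a second hidden layer shows that local heat measurements determine every compact $\mathrm{RCD}(K,N)$ space, without any unique continuation property.

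## I. Introduction

Thermal, electrical and optical imaging infer the geometry of a medium from the way a signal diffuses through it. Their model problems are those of Gel'fand and Calderón, in which a manifold is to be recovered from measurements on a small patch or on its boundary. Diffusion damps fine details exponentially. For linear equations, a measurement error $\delta$ therefore allows a geometric error as large as a power of $1/\log(1/\delta)$ [1], [2].

Nonlinear terms are known to help with uniqueness in inverse problems [3]–[6]. To our knowledge, it has remained open whether they can also remove the exponential instability of recovering a manifold from diffusion. Linearizing the measurements, even to higher order, leads to products of linear solutions, and these are as smooth as the solutions themselves.

Wang, Ruiz and Ribeiro [7] meet a similar obstacle in a different setting. Their manifold filters are integrals of the heat semigroup, and the filters that transfer to sampled graphs cannot separate high frequencies. They argue that a manifold neural network (MNN) escapes this limit because its pointwise nonlinearities move high frequencies into the low band. We apply this idea to inverse problems, which [7] does not consider. A medium with nonlinear absorption evaluates an MNN on itself, and its frequency mixing can be inverted at polynomial cost.

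**Contributions.** Let $\sigma(u)=|u|^{p-1}u$.

- If $p$ is not an odd integer, one point sensor, read at one time in response to sources on a patch, determines a closed manifold with Hölder stability (Theorem 1).
- The same holds for manifolds with boundary and steady-state flux measurements (Theorem 2).
- If $p$ is an odd integer, both problems are exponentially unstable (Theorem 3).
- If $p$ is not an integer, local heat measurements determine any compact $\mathrm{RCD}(K,N)$ space (Theorem 4).

**Related Works.** For linear data on a patch, the best published estimate we know for general manifolds is the doubly logarithmic one of Bosi, Kurylev and Lassas [8]. A triply logarithmic estimate for orbifolds appears in [9]. Honda and Lu [10] prove linear uniqueness on RCD spaces under an additional smoothness hypothesis on the regular set. These results rest on unique continuation.

For elliptic equations with power nonlinearities, Lassas, Liimatainen, Lin and Salo [4] recover surfaces. In higher dimensions, [4] and [5] recover coefficients on known manifolds with a product-type structure. The closest model to ours is that of Liimatainen, Lin, Salo and Tyni [6], who prove uniqueness for the coefficient of a fractional power. A single point sensor is used in [11]. Hölder stability is known for semilinear wave equations [12], and for elliptic nonlinear terms that do not depend on position [13].

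Several of our ingredients have earlier sources. Proposition 2 is a quantitative form of the Plotkin–Rudin equimeasurability theorem [14], and is dual to universal approximation with non-polynomial activations [15]. Embedding a manifold by solutions is the approach of [16]. Reading coefficients from the jets of ratios of solutions is due to Bal and Uhlmann [17]. Our unstable examples adapt Mandache's rotation argument [1].

**Organization.** Section II defines the measurements and the classes of spaces. Section III expresses the measurements as MNNs and inverts their frequency mixing. Section IV states the recovery theorems, Section V discusses them, and Section VI concludes. Proofs are in the appendices.

## II. Preliminary Definitions

### A. Manifold Filters and Nonlinear Diffusion

Let $M$ be a closed connected Riemannian manifold with normalized volume $m$, nonnegative Laplacian $\mathcal L$ and heat kernel $k_t$. Fix $T>0$ and $p>1$.

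**Manifold filter.** The linear response to a source $f(t,x)$ is
$$v_f(t)=\mathcal Gf(t)=\int_0^t e^{-(t-s)\mathcal L}f(s)\,ds .$$
For $f=h(t)\psi(x)$ this is a manifold filter, in the sense of [7], applied to $\psi$.

**Measurement.** For bounded $f$, let $u_f$ be the mild solution of
$$\partial_tu+\mathcal Lu+\sigma(u)=f,\qquad u(0)=0. \tag{1}$$
It is continuous, and $|u_f|\le T\|f\|_\infty$ on $[0,T]$ by comparison. A sensor at $o\in M$ returns the number $y(f)=u_f(T,o)$. We write $d\nu=k_{T-t}(o,x)\,dt\,dm(x)$, so that $\mathcal Gh(T,o)=\int h\,d\nu$. Objects belonging to a second space carry a tilde.

### B. Smooth and Singular Spaces

**Definition 1** (Bounded geometry). Let $B\subset\mathbb R^d$ be the open unit ball, with $d\ge2$. The class $\mathfrak M(d,A)$ consists of pairs $(M,\iota)$ in which $M$ is a closed connected smooth $d$-manifold with
$$|\mathrm{Ric}|\le A,\qquad \operatorname{diam}\le A,\qquad \operatorname{inj}\ge 1/A,$$
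and the patch $\iota:\overline B\to M$ is an $A$-bi-Lipschitz embedding. Sources on $(0,T)\times B$ are carried to $M$ by $\iota$ and extended by zero. The sensor is at $o=\iota(0)$.

The metric on the patch is not assumed known. The Lipschitz distance $d_L(M,\tilde M)$ is the infimum of $\log\max(\operatorname{Lip}G,\operatorname{Lip}G^{-1})$ over $C^1$ diffeomorphisms $G:M\to\tilde M$. For bounded diameters it controls the Gromov–Hausdorff distance.

Besides standard Schauder and $L^q$ estimates, we use three facts.

- **(F1)** Every sequence of manifolds in $\mathfrak M(d,A)$ has a subsequence whose metrics, pulled back to one smooth manifold, converge in $C^{1,1/2}$ to a Riemannian metric [18].
- **(F2)** For a Lipschitz metric on a connected manifold, a solution of $\mathcal L\phi=\lambda\phi$ that vanishes on an open set vanishes identically [19].
- **(F3)** On a compact connected manifold with boundary and a Lipschitz metric, a function harmonic near finitely many small disjoint closed interior balls is an $L^2$ limit on those balls of globally harmonic functions. This is the Runge property, which follows from (F2) [20].

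**Singular spaces.** We also consider compact $\mathrm{RCD}(K,N)$ spaces $(X,\mathsf d,m)$, with $N<\infty$ and $m$ a probability measure of full support. They include all limits of closed manifolds with Ricci curvature bounded below and with dimension and diameter bounded above. The definitions of Section II-A apply unchanged. We use two further facts.

- **(F4)** The heat kernel is positive, continuous and analytic in $t>0$, and it tends uniformly to $1$ as $t\to\infty$. The Gaussian bounds of [21] give $-4t\log k_t(x,x')\to\mathsf d(x,x')^2$ as $t\to0$.
- **(F5)** Two minimizing geodesics of equal length that share an initial segment coincide [22].

## III. Measurements as Manifold Neural Networks

### A. The Response to Small Sources

Define
$$\Phi_1(f)=\int\sigma(v_f)\,d\nu,\qquad \Phi_2(f)=\int\sigma'(v_f)\,\mathcal G\sigma(v_f)\,d\nu .$$
The map $\Phi_1$ is an MNN consisting of a filter, a nonlinearity and a second filter. The map $\Phi_2$ has one more hidden layer.

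**Proposition 1.** *As $\varepsilon\downarrow0$,*
$$y(\varepsilon f)=\varepsilon v_f(T,o)-\varepsilon^p\Phi_1(f)+\varepsilon^{2p-1}\Phi_2(f)+o(\varepsilon^{2p-1}). \tag{2}$$
*Suppose $|y(f)-\tilde y(f)|\le\delta\le1$ for all $f$ with $\|f\|_\infty\le1$ in a linear space of sources. Then on that space*
$$|\Phi_1(f)-\tilde\Phi_1(f)|\le C(p,T)\,\delta^{(p-1)/(2p-1)}\|f\|_\infty^p. \tag{3}$$

*Proof.* See Appendix A. ∎

### B. Frequency Mixing

Varying the source tests a vector of hidden features $w\in\mathbb R^k$ against the functions $\sigma(c+\xi\cdot w)$. These tests recover the distribution of the features up to a polynomially large frequency.

**Proposition 2.** *Suppose $p$ is not an odd integer, and put $a=1/(p+2)$. Let $\mu$ be a signed measure on $\{w\in\mathbb R^k:|w|\le A\}$ of total variation at most $A$. Suppose that for some $0<\gamma\le1$,*
$$\Big|\int\sigma(c+\xi\cdot w)\,d\mu\Big|\le\gamma(1+|c|+|\xi|)^p\quad\text{for all }c,\xi .$$
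*Then $|\hat\mu(\xi)|\le C(p,A)\gamma^a$ for $|\xi|\le\gamma^{-a}$. Consequently, for $b\in C_c^\infty(\mathbb R^k)$, $w_0\in\mathbb R^k$ and $r\ge\gamma^{a/2}$,*
$$\Big|\int b\Big(\frac{w-w_0}{r}\Big)d\mu\Big|\le C(p,A,b)\,\gamma^a. \tag{4}$$

*Proof.* See Appendix A. ∎

The exponent does not depend on the number of features. For odd $p$, the function $\sigma$ is a polynomial and the tests reveal only finitely many moments.

## IV. Recovering the Manifold

Throughout this section,
$$\beta=\frac{p-1}{30(d+1)(2p-1)(p+2)} .$$

### A. Hölder Stability: Heat Measurements

**Theorem 1.** *Suppose $p>1$ is not an odd integer. There are $C,\delta_0>0$, depending only on $d,A,p,T$, with the following property. If two members of $\mathfrak M(d,A)$ satisfy*
$$|y(f)-\tilde y(f)|\le\delta\le\delta_0$$
*for all $f\in C_c^\infty((0,T)\times B)$ with $\|f\|_\infty\le1$, then they are diffeomorphic and $d_L(M,\tilde M)\le C\delta^\beta$.*

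*Proof.* See Appendix C. ∎

The time $T$ may be arbitrarily short, and no condition is placed on geodesics or topology.

### B. Hölder Stability: Boundary Measurements

Now let $M$ be compact and connected, with nonempty boundary $\Sigma$. For $f\in C^\infty(\Sigma)$, solve
$$\mathcal Lu+\sigma(u)=0\ \text{ in }M,\qquad u=f\ \text{ on }\Sigma. \tag{5}$$
The measurement is the total flux
$$y(f)=\int_\Sigma\partial_{\mathbf n}u\,dS=\int_M\sigma(u)\,dV,$$
where $dS$ and $dV$ are the unnormalized Riemannian measures.

**Theorem 2.** *Suppose $p>1$ is not an odd integer. Let $M,\tilde M$ be such manifolds of dimension $d\ge2$, with common boundary $\Sigma$ and fixed finite atlases, and let $A>0$. There are $C,\delta_0>0$ with the following property. Suppose two smooth metrics and their inverses are bounded by $A$ in $C^2$, and $|y(f)-\tilde y(f)|\le\delta\le\delta_0$ whenever $\|f\|_\infty\le1$. Then the manifolds are diffeomorphic and $d_L(M,\tilde M)\le C\delta^\beta$.*

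*Proof.* See Appendix D. ∎

Letting $\delta\to0$ shows that the total flux determines every smooth compact manifold with boundary up to isometry.

### C. Instability for Polynomial Nonlinearities

**Theorem 3.** *Suppose $p$ is an odd integer, or the term $\sigma$ is absent. In each of the settings of Theorems 1 and 2, and for every $d\ge2$, there are pairs $M_n,\tilde M_n$ in one fixed class such that, for large $n$,*
$$\sup_{\|f\|_\infty\le1}|y(f)-\tilde y(f)|\le Ce^{-cn},\qquad d_L(M_n,\tilde M_n)\ge cn^{-3}.$$

*Proof.* See Appendix E. ∎

**Corollary 1.** *For $p>1$, the recovery problems for (1) and (5) are Hölder stable on all the classes above if and only if $p$ is not an odd integer.*

### D. From One Hidden Layer to Two

The preceding proofs use unique continuation to supply enough features. On singular spaces the second hidden layer takes its place.

**Theorem 4.** *Suppose $p>1$ is not an integer. Let $X,\tilde X$ be compact $\mathrm{RCD}(K,N)$ spaces and let $\iota:U\to\tilde U$ be a homeomorphism between nonempty open subsets. Place the sensors at $o\in U$ and $\iota(o)$. Suppose $y(f)=\tilde y(f\circ\iota^{-1})$ for all Borel sources $0\le f\le1$ on $(0,T)\times U$. Then $\iota$ extends to a measure-preserving isometry $X\to\tilde X$.*

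*Proof.* See Appendix F. ∎

The first layer identifies the points and the measure. The second gives the heat kernel between any two points, including points outside the patch.

## V. Discussions

**Filters vs. networks.** Theorems 1 and 3 give an exponential separation between linear filters and networks with one hidden layer. Resolving the geometry to accuracy $\epsilon$ can require precision $\exp(-c\epsilon^{-1/3})$ from filters. Precision $c\epsilon^{1/\beta}$ suffices for the network.

**Polynomial vs. non-polynomial activations.** A nonlinearity alone is not enough: absorption $u^3$ is exponentially unstable, while $|u|u$ is Hölder stable. The difference is the singularity of $\sigma$ at zero. It turns the nodal set of a solution into an interior probe that the source can move.

**Limits of the results.** The constants in Theorems 1 and 2 come from compactness and are not explicit. We do not claim that $\beta$ is optimal. Theorem 4 gives no rate, and it settles neither integer $p$ nor the linear problem on general RCD spaces.

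## VI. Conclusions

We expressed the response of a nonlinear diffusive medium as a manifold neural network and inverted its frequency mixing. This identifies exactly the power laws for which recovering a manifold is Hölder stable. For non-integer powers, a second hidden layer gives uniqueness on all compact $\mathrm{RCD}(K,N)$ spaces.

## References

[1] N. Mandache, "Exponential instability in an inverse problem for the Schrödinger equation," *Inverse Problems* 17, 2001.

[2] H. Koch, A. Rüland, M. Salo, "On instability mechanisms for inverse problems," *Ars Inveniendi Analytica*, 2021.

[3] Y. Kurylev, M. Lassas, G. Uhlmann, "Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations," *Invent. Math.* 212, 2018.

[4] M. Lassas, T. Liimatainen, Y.-H. Lin, M. Salo, "Inverse problems for elliptic equations with power type nonlinearities," *J. Math. Pures Appl.* 145, 2021.

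[5] A. Feizmohammadi, L. Oksanen, "An inverse problem for a semi-linear elliptic equation in Riemannian geometries," *J. Differential Equations* 269, 2020.

[6] T. Liimatainen, Y.-H. Lin, M. Salo, T. Tyni, "Inverse problems for elliptic equations with fractional power type nonlinearities," *J. Differential Equations* 306, 2022.

[7] Z. Wang, L. Ruiz, A. Ribeiro, "Geometric graph filters and neural networks: limit properties and discriminability trade-offs," arXiv:2305.18467.

[8] R. Bosi, Y. Kurylev, M. Lassas, "Reconstruction and stability in Gel'fand's inverse interior spectral problem," *Anal. PDE* 15, 2022.

[9] M. Lassas, J. Lu, T. Yamaguchi, "Inverse spectral problems for collapsing manifolds II," arXiv:2404.16448.

[10] S. Honda, J. Lu, "Gel'fand's inverse problem under Ricci curvature bounds," arXiv:2602.14527.

[11] M. Salo, L. Tzou, "Inverse problems for semilinear elliptic PDE with measurements at a single point," *Proc. Amer. Math. Soc.* 151, 2023.

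[12] M. Lassas, T. Liimatainen, L. Potenciano-Machado, T. Tyni, "Uniqueness, reconstruction and stability for an inverse problem of a semi-linear wave equation," *J. Differential Equations* 337, 2022.

[13] Y. Kian, "Lipschitz and Hölder stable determination of nonlinear terms for elliptic equations," *Nonlinearity* 36, 2023.

[14] W. Rudin, "$L^p$-isometries and equimeasurability," *Indiana Univ. Math. J.* 25, 1976.

[15] M. Leshno, V. Lin, A. Pinkus, S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks* 6, 1993.

[16] M. Lassas, T. Liimatainen, M. Salo, "The Poisson embedding approach to the Calderón problem," *Math. Ann.* 377, 2020.

[17] G. Bal, G. Uhlmann, "Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions," *Comm. Pure Appl. Math.* 66, 2013.

[18] M. Anderson, "Convergence and rigidity of manifolds under Ricci curvature bounds," *Invent. Math.* 102, 1990.

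[19] N. Aronszajn, A. Krzywicki, J. Szarski, "A unique continuation theorem for exterior differential forms on Riemannian manifolds," *Ark. Mat.* 4, 1962.

[20] P. Lax, "A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations," *Comm. Pure Appl. Math.* 9, 1956.

[21] R. Jiang, H. Li, H. Zhang, "Heat kernel bounds on metric measure spaces and some applications," *Potential Anal.* 44, 2016.

[22] Q. Deng, "Hölder continuity of tangent cones in RCD(K,N) spaces and applications to non-branching," arXiv:2009.07956.

## Appendix

### A. Proofs of Propositions 1 and 2

**Proposition 1.** Let $\|f\|_\infty\le1$, $0<\varepsilon\le1$, $u=u_{\varepsilon f}$ and $v=v_f$. We have $u=\varepsilon v-\mathcal G\sigma(u)$ and $|u|\le T\varepsilon$. Hence $u-\varepsilon v=O(\varepsilon^p)$, and therefore
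$$u=\varepsilon v-\varepsilon^p\mathcal G\sigma(v)+O(\varepsilon^{2p-1}),$$
with constants depending only on $p,T$. Since $\sigma$ is $C^1$ and homogeneous, one more substitution gives (2).

It follows that
$$y(2\varepsilon f)-2y(\varepsilon f)=-(2^p-2)\varepsilon^p\Phi_1(f)+O(\varepsilon^{2p-1}).$$
Compare the two spaces with $\varepsilon=\frac12\delta^{1/(2p-1)}$. This gives (3) for $\|f\|_\infty\le1$, and homogeneity gives the general case. ∎

**Proposition 2.** Fix an integer $n\ge p+2$, and let $S$ be the $n$th forward difference of $\sigma$ with unit step. Then $|S(s)|\le C(1+|s|)^{-2}$.

By homogeneity, $\hat\sigma(\omega)=c_\pm|\omega|^{-p-1}$ for $\pm\omega>0$, and $c_-=\overline{c_+}$. These constants are nonzero because $\sigma$ is not a polynomial. Thus $\hat S(1)=(e^i-1)^nc_+\ne0$, and
$$\hat S(1)e^{i\xi\cdot w}=\int S(c+\xi\cdot w)e^{-ic}\,dc .$$
Let $|\xi|\le\gamma^{-a}$ and $\Lambda=(2A+2)\gamma^{-a}$, and integrate against $\mu$. By hypothesis, the range $|c|\le\Lambda$ contributes at most $C\gamma\Lambda^{p+1}$. By the decay of $S$, the rest contributes at most $C/\Lambda$. Both terms are $O(\gamma^a)$.

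For (4), apply Fourier inversion to $b$. Use the bound just proved on frequencies of $b$ up to $\gamma^{-a/2}$, and the rapid decay of $\hat b$ beyond that. ∎

### B. Two Lemmas on Features

Put $\mathcal S=C_c^\infty((0,T/4)\times B)$.

**Lemma 1.** *Let $M$ be closed and connected, with a $C^{1,1/2}$ metric and a bi-Lipschitz patch. Consider the functions $v_f$, $f\in\mathcal S$, on $\{t>T/4\}$.*

*(a) A linear functional of the space-time 2-jet at a point that vanishes on all of them is a multiple of $\partial_t+\mathcal L$.*

*(b) Evaluations at two distinct points are linearly independent on them.*

*Proof.* Let $E$ be a jet functional, or a combination of two evaluations, that vanishes on every $v_f$. Let $(\lambda_j,\phi_j)$ be orthonormal eigenpairs of $\mathcal L$. Then
$$\sum_je^{\lambda_js}\,E[e^{-\lambda_jt}\phi_j]\,\phi_j(x')=0\qquad(0<s<T/4,\ x'\in\iota(B)).$$
By analyticity this holds for all $s<T/4$. Letting $s\to-\infty$ isolates the eigenspaces one at a time. The set $\iota(B)$ is open, so (F2) gives $E[e^{-\lambda_jt}\phi_j]=0$ for every $j$. Recall that finite sums of eigenfunctions are dense in $C(M)$.

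For (b), take points $(t,x)\ne(t',x')$ with $t\le t'$. We obtain
$$c\,\phi(x)+c'(e^{-(t'-t)\mathcal L}\phi)(x')=0$$
for all continuous $\phi$. This forces $c=c'=0$.

For (a), write
$$E[v]=E_2v+E_1(1-\partial_t)v+c\,(1-\partial_t)^2v(x),$$
where $E_j$ is a functional of the spatial $j$-jet at $x$. With $D=1+\mathcal L$, we obtain
$$E_2D^{-2}h+E_1D^{-1}h+c\,h(x)=0$$
for finite sums of eigenfunctions $h$. By elliptic regularity, the first two terms are continuous on $L^q$ for $q>2d$. The identity therefore extends to $C(M)$, and $c=0$.

It then extends to $L^q$, so $E_2D^{-1}h+E_1h=0$ for $h\in W^{2,q}$. The first term is continuous in the $C^{1/4}$ norm by the Schauder estimates. Hence $E_1h=c_1h(x)$ for some $c_1$.

Finally, for smooth $\phi$, approximate $D\phi\in C^{1/2}$ by smooth functions in $C^{1/4}$. This gives $E_2\phi=-c_1D\phi(x)$. Thus $E=-c_1(\partial_t+\mathcal L)$. ∎

**Lemma 2.** *Let $Z,\tilde Z$ be compact connected smooth domains in manifolds of equal dimension. Let $R_n,\tilde R_n$ be maps from fixed neighborhoods of them to $\mathbb R^k$, bounded in $C^{2,1/2}$ and converging in $C^2$ to embeddings. Suppose $R_n(Z)$ lies within distance $r_n\to0$ of $\tilde R_n(\tilde Z)$.*

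*Then for large $n$ there are uniformly bi-Lipschitz maps $F_n$ on $Z$, bounded in $C^{2,1/2}$ and with values within $Cr_n$ of $\tilde Z$, such that*
$$\|\tilde R_n\circ F_n-R_n\|_{C^0(Z)}\le Cr_n,\qquad\|\tilde R_n\circ F_n-R_n\|_{C^2(Z)}\le Cr_n^{1/5}.$$

*Proof.* The limit of $\tilde R_n$ has a $C^1$ left inverse, defined on an open neighborhood of the image of $\tilde Z$. Let $\pi$ be a sufficiently close smooth approximation to it. For large $n$, the map $\pi\circ\tilde R_n$ is $C^1$-close to the identity near $\tilde Z$. Hence
$$\pi_n=(\pi\circ\tilde R_n)^{-1}\circ\pi$$
is a left inverse of $\tilde R_n$ near $\tilde Z$, bounded in $C^{2,1/2}$ on a fixed open set.

Put $F_n=\pi_n\circ R_n$. The $C^0$ estimate and the location of the image follow from the Lipschitz bounds. Interpolation with the $C^{2,1/2}$ bound gives the $C^2$ estimate. Since $R_n$ is uniformly bi-Lipschitz, so are $\tilde R_n\circ F_n$ and $F_n$. ∎

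### C. Proof of Theorem 1

Suppose the theorem fails. Then there are pairs satisfying the hypothesis with $0<\delta_n\to0$ and $d_L>n\delta_n^\beta$. By (F1) and Arzelà–Ascoli, we may assume that the two underlying manifolds are fixed, that the metrics converge in $C^{1,1/2}$, and that the patches converge uniformly to bi-Lipschitz patches.

Fix a smooth compactly supported source. Its transported versions and their time derivatives are uniformly Lipschitz and converge uniformly. By the Schauder estimates, applied also to time derivatives, the functions $v_f$ are bounded in $C^{2,1/2}([0,2T]\times M)$. They converge in $C^2$ to the solution on the limit manifold. We now drop the index $n$. All constants below are independent of it.

**Step 1: choice of features.** Fix a nonzero $f_0\ge0$ in $\mathcal S$. For $f_1,\dots,f_J\in\mathcal S$, put $v_j=v_{f_j}$ and $\rho=(v_j/v_0)_{j=1}^J$. On $W=[T/3,2T]\times M$ we have $v_0\ge c>0$ and
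$$\mathcal P\rho=0,\qquad\mathcal P=\partial_t+\mathcal L-2\nabla\log v_0\cdot\nabla .$$
We choose the $f_j$ so that two properties hold on $W$ for both limit manifolds.

1. At each point, every operator of order at most two that annihilates $\rho$ and the constants is a multiple of $\mathcal P$.
2. The map $\rho$ is injective.

Lemma 1(a) gives the first property at any single point. It is a maximal-rank condition and hence open, so finitely many sources suffice. It also makes $\rho$ an immersion, so $\rho$ separates nearby points. The remaining pairs of points form a compact set, and Lemma 1(b) separates them.

The rank is also maximal for large $n$. Hence, uniformly on $W$, every operator $\mathcal Q$ of order at most two with $\mathcal Q1=0$ satisfies
$$\mathcal Q=\kappa\mathcal P+O(|\mathcal Q\rho|) \tag{6}$$
at each point, for some scalar $\kappa$.

Add two further sources. Let $0\le f_*\in\mathcal S$ equal $1$ on the supports of all the $f_j$. Let $f_c\ge0$ be smooth, nonzero and compactly supported in $(2T/5,T/2)\times B$. Where $v_*=v_{f_*}$ is positive, define
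$$R=\frac{(v_0,\dots,v_J,\ \partial_tv_0,\dots,\partial_tv_J,\ v_{f_c})}{v_*}.$$
Every numerator is the response to a source, since $\partial_tv_f=v_{\partial_tf}$. Every numerator is also bounded in absolute value by $Cv_*$. For the first $2J+2$ this follows from positivity of the heat kernel. The last one vanishes before time $2T/5$, after which $v_*\ge c$.

On $W$, both $\rho$ and $\partial_t\rho$ are fixed smooth functions of $R$. In particular, $R$ converges to an embedding there.

**Step 2: matching.** Let $\mu$ be the image of $v_*^p\nu$ under $R$. The integral $\int\sigma(c+\xi\cdot w)\,d\mu$ is the value of $\Phi_1$ at the corresponding linear combination of sources. By (3), Proposition 2 applies to $\mu-\tilde\mu$ with $\gamma=C\delta^{(p-1)/(2p-1)}$.

Let $b\ge0$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. Near $Z=[3T/5,4T/5]\times M$, the density of $v_*^p\nu$ is bounded below. Hence for $z\in Z$ and small $r$,
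$$\int b\big((w-R(z))/r\big)\,d\mu\ge cr^{d+1}.$$
Take $r=C_0\gamma^{a/(d+1)}$ with $C_0$ large. By (4), some $\tilde z\in(0,T)\times\tilde M$ satisfies $|\tilde R(\tilde z)-R(z)|\le r$. The last coordinate of $R(z)$ is bounded below, so $\tilde z$ lies in $\tilde Z=[2T/5,T]\times\tilde M$.

Lemma 2 now gives a map $F$ on $Z$. With $\eta=r^{1/5}$, it satisfies
$$\|\tilde\rho\circ F-\rho\|_{C^2}+\|(\partial_t\tilde\rho)\circ F-\partial_t\rho\|_{C^0}\le C\eta. \tag{7}$$

**Step 3: time.** By (7), $d\tilde\rho\,(dF\,\partial_t-\partial_t)=O(\eta)$. Since $\tilde\rho$ is uniformly an immersion, the time component $\tau$ of $F$ satisfies $\partial_t\tau=1+O(\eta)$.

Let $\mathcal Q$ be the pullback of $\tilde{\mathcal P}$ by $F$. Its coefficients are bounded and it annihilates $\tilde\rho\circ F$. By (6) and (7),
$$\mathcal Q=\kappa\mathcal P+O(\eta). \tag{8}$$
Since $\mathcal Q\tau=1$ and $\mathcal P\tau$ is bounded, we have $|\kappa|\ge c$. The principal symbol of $\mathcal Q$ vanishes on $d\tau$, so (8) gives $|\nabla_x\tau|\le C\eta^{1/2}$. Interpolating with the $C^{2,1/2}$ bound gives $|\nabla_x^2\tau|\le C\eta^{1/6}$. Applying (8) to $\tau$ again yields $\kappa=1+O(\eta^{1/6})$.

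**Step 4: the metric.** Let $G:M\to\tilde M$ be the spatial component of $F(7T/10,\cdot)$. Comparing principal symbols in (8) gives
$$|dG^*\xi|_g^2=\big(1+O(\eta^{1/6})\big)|\xi|_{\tilde g}^2$$
for every covector $\xi$ of $\tilde M$. Thus $G$ is a local diffeomorphism. It is onto because the manifolds are closed and connected.

If $G(x)=G(x')$, the corresponding values of $F$ differ only in time, by at most $C\eta^{1/2}\mathsf d(x,x')$. Since $F$ is uniformly bi-Lipschitz, this forces $x=x'$ for large $n$. Hence $G$ is a diffeomorphism and $d_L\le C\eta^{1/6}\le C\delta^\beta$, a contradiction. ∎

### D. Proof of Theorem 2

Let $v_f$ now denote the harmonic extension of $f$, with $\|f\|_\infty\le1$. The maximum principle and elliptic estimates give $|u_{\varepsilon f}|\le\varepsilon$ and $|u_{\varepsilon f}-\varepsilon v_f|\le C\varepsilon^p$. Thus
$$y(\varepsilon f)=\varepsilon^p\int\sigma(v_f)\,dV+O(\varepsilon^{2p-1}).$$
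Taking $\varepsilon=\delta^{1/(2p-1)}$ proves the analogue of (3) for the functional $\int\sigma(v_f)\,dV$.

Argue by contradiction as in Appendix C, with metrics converging in $C^{1,1/2}$. Enlarge both manifolds by collars, and extend metrics and functions by fixed bounded extension operators.

**Step 1: choice of features.** For a limit metric, the 2-jets at a point of locally harmonic functions fill the hyperplane $\{\mathcal Lv=0\}$. To see this, rescale a small ball and solve the Dirichlet problem with boundary data given by the harmonic polynomials of degree at most two of the frozen principal part. By the Schauder estimates, the solutions converge to these polynomials in $C^2$. Their jets therefore span a space of codimension one.

By (F3) and interior estimates, functions harmonic on the enlarged manifold have the same jets, and they separate points of $M$. Approximate their values on $\Sigma$ by smooth functions in $C^{2,1/4}$, and use compactness as in Appendix C. This gives $f_1,\dots,f_k\in C^\infty(\Sigma)$ such that, for both limits, $R=(v_{f_j})$ is an embedding. Moreover, (6) holds with $R,\mathcal L$ in place of $\rho,\mathcal P$. Along the sequence, $R$ is bounded in $C^{2,1/2}$ and converges in $C^2$.

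**Step 2: matching.** Constants are harmonic, so Proposition 2 applies to the difference of the images of $dV$ and $d\tilde V$ under $R$ and $\tilde R$. Define $\gamma,r,\eta,b$ as in Appendix C. By (4), the sets $R(M)$ and $\tilde R(\tilde M)$ are within Hausdorff distance $r$. Lemma 2 gives a map $F$ such that $F(M)$ and $\tilde M$ are within Hausdorff distance $Cr$.

On $F(M)$ we have $\tilde{\mathcal L}\tilde R=O(r^{1/2})$, because this function vanishes on $\tilde M$ and is bounded in $C^{1/2}$. Applying (6) to the pullback of $\tilde{\mathcal L}$ gives
$$(F^*\tilde g)^{-1}=\kappa g^{-1}+O(\eta),\qquad c\le\kappa\le C. \tag{9}$$

The domains $F(M)$ and $\tilde M$ have uniformly $C^2$ boundaries and satisfy uniform interior and exterior ball conditions. In collar coordinates, the boundary of $F(M)$ is therefore a graph over $\Sigma$ of height $O(r)$ and slope $O(r^{1/2})$. Sliding along the collar changes $F$ into a diffeomorphism $G:M\to\tilde M$. The change is $O(r)$ in $C^0$ and $O(r^{1/2})$ in $C^1$.

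**Step 3: the conformal factor.** Apply (4) with center $R(x)$ and radius $\varrho=r^{1/2}$, and change variables by $G$. The integral of the bump over $M$ is comparable to $\varrho^d$. The Jacobian $J_F$ is uniformly Lipschitz, and $|\tilde R\circ G-R|\le Cr$. Hence
$$|J_F(x)-1|\le C\big(\varrho+r/\varrho+\gamma^a\varrho^{-d}\big)\le Cr^{1/2}.$$
By (9), $J_F=\kappa^{-d/2}+O(\eta)$, so $\kappa=1+O(\eta)$. Thus $G^*\tilde g=g+O(\eta)$ and $d_L\le C\delta^\beta$, a contradiction. ∎

### E. Proof of Theorem 3

For (1) use the torus $(\mathbb R/\mathbb Z)\times(\mathbb R/2\pi\mathbb Z)^{d-1}$, with a small patch near $x_1=0$. For (5) use the cylinder $[0,1]\times(\mathbb R/2\pi\mathbb Z)^{d-1}$. Choose smooth $\chi_1,\chi_2\ge0$ of integral one, with disjoint supports in $(1/4,3/4)$. Put $\epsilon=n^{-3}$ and
$$g_s=e^{2\varphi_s}|dx|^2,\qquad\varphi_s=\epsilon\big[\chi_1(x_1)\cos nx_2+\chi_2(x_1)\cos n(x_2-s)\big].$$
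These metrics tend to the flat metric in $C^2$, so they lie in one fixed class. We compare $s=0$ with $s=\pi/n$.

**The measurements are close.** Choose a smooth $\zeta(x_1)$, supported in $(1/4,3/4)$, that equals $1$ near $\operatorname{supp}\chi_2$ and $0$ near $\operatorname{supp}\chi_1$. Pull $g_s$ back by the shear $x_2\mapsto x_2+s\zeta(x_1)$, which fixes the patch and the boundary. The volume form becomes independent of $s$. The Laplacian becomes
$$\mathcal L_s=\mathcal L_0+sA_1+s^2A_2,$$
where $A_1,A_2$ are second-order operators supported in the interior and independent of $n$.

Let $u_0$ be the solution at $s=0$. Uniformly in $n$ and $f$, it is bounded, and its second spatial derivatives are bounded in $L^q$ on the supports of $A_1,A_2$. Fix $q>d+2$. Seek $u_s=u_0+w$ with zero initial or boundary values for $w$:
$$(\partial_t+\mathcal L_0+\sigma'(u_0))w=(\mathcal L_0-\mathcal L_s)(u_0+w)-\big[\sigma(u_0+w)-\sigma(u_0)-\sigma'(u_0)w\big].$$
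For (5), omit $\partial_t$.

Since $0\le\sigma'(u_0)\le C$, the operator on the left has a uniformly bounded inverse from $L^q$ to the parabolic or elliptic space $W^{2,q}$. That space embeds in $C^0$. Because $\sigma$ is a polynomial, the equation defines a holomorphic contraction on a small ball for complex $|s|<s_0$, with $s_0$ independent of $n$ and $f$.

The measurement is therefore a bounded holomorphic function of $s$ in this disc. It has period $2\pi/n$, because $g_s$ does. For large $n$ it thus extends boundedly to the strip $|\operatorname{Im}s|<s_0/2$, and its $j$th Fourier coefficient is $O(e^{-s_0n|j|/2})$. Its values at $0$ and $\pi/n$ differ by at most $Ce^{-cn}$.

**The manifolds are not close.** Let $\ell(s)$ be the least length of a noncontractible loop on the torus, or of a curve joining the two boundary components of the cylinder. The line $x_2=\pi/n$ shows that $\ell(0)\le1-2\epsilon+O(\epsilon^2)$.

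For $s=\pi/n$ we have $\varphi_s=\epsilon(\chi_1-\chi_2)\cos nx_2$. A minimizing curve has flat length between $1$ and $1+C\epsilon$. Parametrized by flat arclength and suitably oriented, it satisfies $\int\dot x_1=1$. Hence $\int(1-\dot x_1)\le C\epsilon$, and $x_2$ varies by $O(\sqrt\epsilon)$ along it. Since $\chi_1$ and $\chi_2$ have equal integrals, the integral of $\varphi_s$ along the curve is
$$O(\epsilon\,n\sqrt\epsilon+\epsilon^2)=O(\epsilon n^{-1/2}).$$
Thus $\ell(\pi/n)\ge1-C\epsilon n^{-1/2}$. It follows that $d_L\ge\log(\ell(\pi/n)/\ell(0))\ge cn^{-3}$. ∎

### F. Proof of Theorem 4

**Step 1: the patch separates points.** Suppose $\mathsf d(x,\cdot)=\mathsf d(x',\cdot)$ on $U$. If $x=o$, then $x'=o$. Otherwise take a minimizing geodesic from $o$ to $x$, and a point $o'\ne o$ on it inside $U$. Then
$$\mathsf d(o,x')=\mathsf d(o,o')+\mathsf d(o',x').$$
So a minimizing geodesic from $o$ to $x'$ has the same length and the same initial segment. By (F5), $x=x'$.

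**Step 2: moments.** Let $I\subset(0,T)$ be an open interval, and let $v_*$ be the response to the source $\mathbf 1_{I\times U}$. For $z=(t,x)\in I\times X$, define a probability measure on $I\times U$ by
$$d\pi_z(t',x')=v_*(z)^{-1}\mathbf 1_{t'<t}\,k_{t-t'}(x,x')\,dt'\,dm(x').$$
The continuous map $z\mapsto\pi_z$ is injective. Indeed, the support determines $t$, (F4) determines $\mathsf d(x,\cdot)$ on $U$, and Step 1 applies.

Let $q>0$ be a non-integer. For $|f|\le1/2$ on $I\times U$,
$$v_{1+f}^{\,q}=v_*^q\sum_{j\ge0}\binom qj\pi_z(f)^j,$$
and none of the coefficients vanishes. Let $\omega$ be a finite signed measure on $I\times X$. By scaling $f$ and polarizing, the numbers $\int v_{1+f}^q\,d\omega$ determine all joint moments of the bounded variables $\pi_z(f)$ under $v_*^q\omega$. Apply Stone–Weierstrass to a countable family of $f$ that determines measures. We obtain:

$(*)$ *These numbers determine the image of $v_*^q\omega$ under $z\mapsto\pi_z$. If they all vanish, then $\omega=0$.*

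**Step 3: the first layer.** By (2), $\Phi_1=\tilde\Phi_1$ and $\Phi_2=\tilde\Phi_2$ on bounded nonnegative sources. Identify $U$ with $\tilde U$, and apply $(*)$ with $I=(0,T)$ and $q=p$. The measures $v_*^p\nu$ and $\tilde v_*^p\tilde\nu$ have the same image. Hence for almost every $(t,x)$ there is $\tilde x$ with $\pi_{(t,x)}=\tilde\pi_{(t,\tilde x)}$.

This means that, for some $c>0$,
$$k_s(x,\cdot)\,m=c\,\tilde k_s(\tilde x,\cdot)\,\tilde m\quad\text{on }U$$
for $0<s<t$. By analyticity the identity holds for all $s>0$. Letting $s\to\infty$ gives $m=c\tilde m$ on $U$. So $c$ does not depend on the point, and
$$k_s(x,\cdot)=\tilde k_s(\tilde x,\cdot)\quad\text{on }U\text{ for all }s>0. \tag{10}$$

The pairs $(x,\tilde x)$ satisfying (10) form a compact set. Its projection to $X$ is dense, and by symmetry so is its projection to $\tilde X$. By (F4) and Step 1, it is the graph of a homeomorphism $F$ that extends $\iota$.

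We now have $v_f(t,x)=c\,\tilde v_f(t,Fx)$. The equality of image measures and the injectivity of $\tilde\pi$ give $c^pF_\#m=\tilde m$. Both $m$ and $\tilde m$ are probability measures, so $c=1$. Identify the spaces through $F$. They then share $m$, $\nu$ and every $v_f$.

**Step 4: the second layer.** Fix $s\in(0,T)$. Take sources $f_-$ on $(0,s)\times U$ and $f_+$ on $(s,T)\times U$, with values in $[1/2,3/2]$ on those sets. Write $v_\pm$ for their responses, and put $v=v_++\eta v_-$ for $0<\eta\le1$. Then
$$Q(\eta):=\frac1p\Phi_2(f_++\eta f_-)=\int v^{p-1}\,\mathcal G(v^p)\,d\nu$$
is the same for both spaces.

Let $n=\lceil p\rceil\ge2$ and $\theta=n-p\in(0,1)$. The bound $v_-\le v/\eta$ justifies differentiating under the integrals. Thus $\eta^\theta Q^{(n)}(\eta)$ is a fixed linear combination of the terms
$$I_j=\eta^\theta\int v^{p-1-j}v_-^j\;\mathcal G\big(v^{j-\theta}v_-^{n-j}\big)\,d\nu,\qquad0\le j\le n .$$
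The coefficient of $I_0$ is $p(p-1)\cdots(p-n+1)\ne0$.

Let $\eta\to0$. The quantity $(\eta v_-/v)^\theta$ is at most $1$ and tends to $\mathbf 1_{t\le s}$. Dominated convergence gives the following limits.

- For $j=0$, we get $I_0\to\int v_+^{p-1}\,\mathcal G(\mathbf 1_{t<s}v_-^p)\,d\nu$.
- For $1\le j\le n-2$, all powers of $v$ are positive, so $I_j=O(\eta^\theta)$.
- For $j=n-1$, the integrand is bounded. It tends to zero where $t>s$, and it is $O(\eta^{p-1})$ where $t\le s$. So $I_{n-1}\to0$.
- For $j=n$, the source is nonnegative, so $e^{-(t-t')\mathcal L}v(t')\le v(t)$ and $\mathcal G(v^p)\le Cv$. The integrand is again bounded, and it tends to zero as in the previous case.

The same limits hold in the second space. Therefore
$$\int_{t>s}\int_{t'<s}v_+^{p-1}(t,x)\,v_-^p(t',x')\,(k_{t-t'}-\tilde k_{t-t'})(x,x')\,dt'\,dm(x')\,d\nu(t,x)=0 .$$
The sources $f_-$ and $f_+$ vary independently. Apply $(*)$ first on $(0,s)$ with $q=p$, and then on $(s,T)$ with $q=p-1$. By continuity, $k_t=\tilde k_t$ on $X\times X$ for $0<t<T$. By (F4), $\mathsf d=\tilde{\mathsf d}$. ∎
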